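\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pois}{\mathrm{Pois}}

\title{Aligning Arbitrarily Many Inhomogeneous Random Graphs with Small Edge Probabilities: A Minimax Threshold for Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the node correspondence among $m$ graphs on $n$ nodes, each of which retains every edge of a common inhomogeneous random graph with probability $s$. For fixed $m$ and $s$, and edge probabilities below $n^{-1/2}$, Ameen and Hajek gave a sufficient condition on the expected degrees. We prove that a weaker condition suffices, for arbitrary sequences $m(n)$ and $s(n)$, whenever the edge probabilities are below a small constant. Our estimator uses exhaustive search and does not know the edge probabilities. When these probabilities tend to zero, the condition is optimal in the worst case over models with given lower bounds on the expected degrees, up to a factor $1\pm\eps$ in the degrees and a bounded number of exceptional nodes. With the same qualifications, it is optimal for every individual model if $ms\to\infty$, and for every block model with boundedly many communities. In particular, we obtain the sharp threshold for any number of Erd\H{o}s--R\'enyi graphs whose parent has density $o(1)$. It covers regimes in which all graphs can be matched exactly although two graphs alone cannot be matched even partially.
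\end{abstract}

\tableofcontents

\section{Introduction}

The same network is often recorded many times. A population appears on several social platforms, a communication network is logged day after day, and an interaction network is measured in repeated experiments. Each record shows only some of the edges, and node labels may be hidden or inconsistent between records. Graph alignment is the task of restoring a common labeling. It must be solved before the records can be merged, and its feasibility determines whether removing labels protects privacy.

Suppose that the records are numerous and that each contains a small fraction of the edges. Two records then have little in common, so the evidence for the correct labeling is spread over the whole collection. Every additional record supplies evidence, but it also brings another unknown permutation. This paper determines how these effects balance for inhomogeneous random graphs with small, unknown edge probabilities.

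\subsection{Related Work}

The subsampling model is due to Pedarsani and Grossglauser~\cite{PG11}. For two Erd\H{o}s--R\'enyi (ER) graphs, exact recovery thresholds were found by Cullina and Kiyavash~\cite{CK17} and by Wu, Xu and Yu~\cite{WXY22}. R\'acz and Sridhar~\cite{RS23} obtained a sufficient condition for two inhomogeneous graphs using the $k$-core estimator of~\cite{CKMP19}. More recently, Vassaux~\cite{V26} studied partial and almost exact recovery for two sparse inhomogeneous graphs, by comparing the local density of the intersection graph with the self-overlap of the union graph.

The closest work is that of Ameen and Hajek~\cite{AH}. Let $d_v$ be the expected degree of node $v$ in the parent graph, let $\pmax$ be the largest edge probability, and let $\kappa=s(1-(1-s)^{m-1})$. For fixed $m$ and $s$, their main theorem gives exact recovery if, for some $\alpha\in(0,1]$ and $\eta>0$,
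\begin{equation}\label{eq:AH}
\pmax=o(n^{\alpha/2-\eta-1})\qquad\text{and}\qquad \sum_v e^{-\kappa d_v}=o(n^{-\alpha}).
\end{equation}
Their estimator takes the transitive closure of pairwise $k$-core matchings. They show that~\eqref{eq:AH} gives the sharp threshold for ER graphs of logarithmic degree, and they ask for the threshold of a general model. R\'acz and Zhang~\cite{RZ24} treat a fixed number of correlated block models. Further converse bounds for fixed $m$ appear in~\cite{VM25,AH26}.

A growing number of observations has been considered in Gaussian models. Even and Ganassali~\cite{EG25} study the thresholds for Gaussian graphs without sharp constants. Wang and Hu~\cite{WH26} find sharp thresholds for up to $n^{o(1)}$ weakly correlated Gaussian databases, where exact recovery is governed by the weakest bipartition of the databases.

We use several ideas from this literature. Minimizing the size of the union graph was identified in~\cite{AH} as maximum likelihood estimation for ER graphs. The device of examining, at each node, the cuts of the set of graphs also comes from~\cite{AH}. Comparing the true agreements that a wrong alignment destroys with the false ones that it creates is standard~\cite{PG11,CK17,WH26}, as is the use of isolated nodes for converse bounds~\cite{CK17,AH}.

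\subsection{Contributions}

Theorem~\ref{thm:main} replaces~\eqref{eq:AH} by a weaker condition that is sufficient for all sequences $m(n)$ and $s(n)$, provided $\pmax$ is below a small constant. For fixed $m$ and polynomially small $\pmax$, Theorem~\ref{thm:fixed} shows that $o(n^{-\alpha})$ in~\eqref{eq:AH} can simply be replaced by $o(1)$. Theorem~\ref{thm:converse} is a converse for $\pmax=o(1)$, which matches Theorem~\ref{thm:main} up to a factor $1\pm\eps$ in the degrees and a bounded number of exceptional nodes. It is a minimax statement in general. When $ms\to\infty$ it applies to each individual model, and so answers the question of~\cite{AH} in that regime to this accuracy.

The positive result holds even where pairwise matching is impossible, so its proof must treat all permutations at once. It rests on two estimates whose constants do not depend on the number of graphs: an exponential moment bound for accidental agreements (Lemma~\ref{lem:mgf}), and a lower bound on the true agreements destroyed by any wrong alignment (Lemma~\ref{lem:torn}).

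\section{Model}

Let $\bfP=(p_{uv})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The parent graph $G$ on $[n]$ contains each pair $e=\{u,v\}$ independently with probability $p_e=p_{uv}$. Given $G$, each of $G_1',\dots,G_m'$ retains each edge of $G$ independently with probability $s$. We observe $G_k=\pi_k^*(G_k')$ for $k\in[m]$, where $\pi_1^*=\id$ and $\pi_2^*,\dots,\pi_m^*$ are independent uniform permutations of $[n]$. Unless stated otherwise, $\bfP$, $m\ge2$ and $s\in(0,1]$ depend on $n$ in an arbitrary way.

An estimator achieves \emph{exact recovery} if it outputs $(\pi_2^*,\dots,\pi_m^*)$ with probability $1-o(1)$. We say that recovery is \emph{impossible for $\bfP$} if every estimator, including those that know $\bfP$ and $s$, outputs this tuple with probability $o(1)$. The matrix $\bfP$ is a \emph{block model} if $[n]$ is partitioned into communities and, for $u\ne v$, the entry $p_{uv}$ depends only on the communities of $u$ and $v$. The ER model has one community.

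\paragraph{Notation}
Graphs are identified with their edge sets. The abbreviation whp means with probability $1-o(1)$ as $n\to\infty$. We write $N_v$ for the degree of $v$ in $G$, and
\[
\pmax=\max_{u,v}p_{uv},\qquad d_v=\sum_u p_{uv},\qquad \kappa_j=s\big(1-(1-s)^{j-1}\big),\qquad \kappa=\kappa_m,\qquad \lambda_v=\kappa d_v .
\]
Thus $\lambda_v$ is the expected number of edges at $v$ that a given graph shares with at least one other graph. For $T\subseteq[n]$, let $d(T)=\sum_{v\in T}d_v$ and $\lambda(T)=\kappa\, d(T)$.

\section{Main Results and Algorithm}

The threshold is expressed through the function
\begin{equation}\label{eq:psi}
\psi(d)=\inf_{0<t\le1}\ m^{t/2}\exp\Big(-d\big(1-(1-\kappa)^t\big)\Big).
\end{equation}
To interpret it, call $v$ \emph{unsupported} in $G_k'$ if no edge of $G_k'$ at $v$ lies in another graph $G_l'$. Given $G$, this has probability $(1-\kappa)^{N_v}$. The obstruction to recovery is a pair of nodes that are unsupported in the same graph. There are $m$ graphs in which this can happen, so the natural weight of a node is $\min\{1,\sqrt m\,(1-\kappa)^{N_v}\}$. The number $\psi(d_v)$ is the Chernoff bound on the mean of this weight.

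\subsection{Exact recovery threshold: Positive results}

Our estimator, Algorithm~1 in Section~\ref{sec:alg}, has one parameter, a batch size $b\in\{2,\dots,m\}$. Call $b$ \emph{$(\eps,L)$-admissible} if
\[
bs\le L,\qquad\text{and either}\quad b=m\quad\text{or}\quad(1-s)^{b-2}\le\eps/4 .
\]
The choice $b^*=\min\{m,\,2+\lceil s^{-1}\log(4/\eps)\rceil\}$ is admissible for every $L\ge3+\log(4/\eps)$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ and $L\ge 3+\log(4/\eps)$ there is a constant $p_0>0$ with the following property. Let $m=m(n)$ and $s=s(n)$ be arbitrary, and suppose that $\pmax\le p_0$ and
\begin{equation}\label{eq:suff}
\sum_{v=1}^n\psi\big((1-\eps)d_v\big)=o(1).
\end{equation}
Then Algorithm~1, with any $(\eps,L)$-admissible batch size, achieves exact recovery.
\end{theorem}

Taking $t=1$ in~\eqref{eq:psi} shows that~\eqref{eq:suff} holds whenever
\begin{equation}\label{eq:simple}
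\sum_{v}e^{-(1-\eps)\kappa d_v}=o(m^{-1/2}).
\end{equation}
By H\"older's inequality, the left side is at most $n^\eps(\sum_v e^{-\kappa d_v})^{1-\eps}$. For fixed $m$, condition~\eqref{eq:AH} therefore implies~\eqref{eq:simple} with $\eps=\alpha/(1+\alpha)$, so Theorem~\ref{thm:main} contains the recovery guarantee of~\cite{AH}. For fixed $m$ and polynomially small edge probabilities, the factor $1-\eps$ can be removed as well.

\begin{theorem}\label{thm:fixed}
Fix $m\ge2$ and $a>0$, and let $s=s(n)$ be arbitrary. If $\pmax\le n^{-a}$ and
\[
\sum_{v}e^{-\kappa d_v}-\max_v e^{-\kappa d_v}=o(1),
\]
then Algorithm~1 with $b=m$ achieves exact recovery.
\end{theorem}

\subsection{Exact recovery threshold: Negative results}

\begin{theorem}\label{thm:converse}
Fix $\eps\in(0,1)$, and let $m=m(n)$ and $s=s(n)$ be arbitrary. Suppose that $\pmax=o(1)$ and
\begin{equation}\label{eq:nec}
\sum_{v=1}^n\psi\big((1+\eps)d_v\big)\to\infty .
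\end{equation}
\begin{enumerate}
\item[(a)] If $ms\to\infty$, then recovery is impossible for $\bfP$.
\item[(b)] If $\bfP$ is a block model with $O(1)$ communities, then recovery is impossible for $\bfP$.
\item[(c)] In all cases, recovery is impossible for some matrix $\bfP'$ whose entries are at most $\pmax$ and whose expected degrees satisfy $d_v'\ge d_v$ for every $v$.
\end{enumerate}
\end{theorem}

Since $\psi$ is nonincreasing, Theorem~\ref{thm:main} applies to the whole class of matrices with entries at most $\pmax$ and expected degrees at least $(d_v)$. Part (c) is the corresponding minimax converse. One cannot always take $\bfP'=\bfP$, because for fixed $m$ there are matrices whose knowledge lowers the threshold~\cite{AH}.

Apart from the factors $1\pm\eps$, conditions~\eqref{eq:suff} and~\eqref{eq:nec} leave open only the effect of a bounded number of low-degree nodes. Indeed, by~\eqref{eq:psib} below, if $\sum_v\psi(ad_v)$ is bounded and its largest term is $o(1)$, then $\sum_v\psi(a'd_v)=o(1)$ for all constants $a'>a>0$. For ER graphs there are no exceptional nodes.

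\begin{corollary}[Correlated ER graphs]\label{cor:ER}
Let $p_{uv}=p=o(1)$ for $u\ne v$, let $d=(n-1)p$, and let $m=m(n)$ and $s=s(n)$ be arbitrary. Define
\[
d^*=\inf_{0<t\le1}\frac{\log n+\frac t2\log m}{1-(1-\kappa)^t}.
\]
For fixed $\eps\in(0,1)$, exact recovery is achievable if $d\ge(1+\eps)d^*$ and impossible if $d\le(1-\eps)d^*$.
\end{corollary}

\begin{proof}
In the first case, some $t$ satisfies $(1-\eps/4)d(1-(1-\kappa)^t)\ge(1+\eps/4)(\log n+\frac t2\log m)$. Then $n\psi((1-\eps/4)d)\le n^{-\eps/4}$, and Theorem~\ref{thm:main} applies. In the second case, every $t$ satisfies $(1+\eps)d(1-(1-\kappa)^t)\le(1-\eps^2)(\log n+\frac t2\log m)$. Then $n\psi((1+\eps)d)\ge n^{\eps^2}$, and Theorem~\ref{thm:converse}(b) applies.
\end{proof}

\subsection{Estimation Algorithm}\label{sec:alg}

The estimator aligns a batch of graphs jointly and uses their union as a reference for the others.

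\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Matching through a smallest union.}

\emph{Input:} graphs $G_1,\dots,G_m$ and a batch size $b$.

\emph{Step 1.} Choose $(\widehat\pi_2,\dots,\widehat\pi_b)$ to minimize $\big|G_1\cup\pi_2^{-1}(G_2)\cup\dots\cup\pi_b^{-1}(G_b)\big|$ over all tuples of permutations. Let $R$ be the resulting union.

\emph{Step 2.} For each $k>b$, choose $\widehat\pi_k$ to minimize $|R\cup\pi^{-1}(G_k)|$ over all permutations $\pi$.

\emph{Output:} $(\widehat\pi_2,\dots,\widehat\pi_m)$.
\end{minipage}}
\end{center}

The algorithm does not use $\bfP$. If $ms=O(1)$, then $b=m$ is admissible for a suitable $L$, and the algorithm has no parameter. In general $s$ is needed only to choose $b$, and Remark~\ref{rem:adapt} shows that this choice can be made from the data. Both steps are exhaustive searches.

\section{Preliminaries: On Misaligned Unions of Inhomogeneous Graphs}

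\subsection{On torn and accidental edges}

In this subsection $b\ge2$ and $s\in(0,1]$ are arbitrary, and $G_1',\dots,G_b'$ are subsampled from $G$ with probability $s$. For a pair of nodes $e$, let $S_e=\{k\le b:e\in G_k'\}$. These sets are independent for different pairs. For a tuple of permutations $\sigma=(\sigma_1,\dots,\sigma_b)$, let $T_k$ be the set of nodes moved by $\sigma_k$, and let
\[
U=\bigcup_{k\le b}G_k',\qquad U_\sigma=\bigcup_{k\le b}\sigma_k(G_k').
\]

\begin{definition}
An edge $e=\{u,v\}$ of $U$ is \emph{torn} if $(\sigma_k(u),\sigma_k(v))\ne(\sigma_l(u),\sigma_l(v))$ for some $k,l\in S_e$. It is \emph{flipped} if $(\sigma_k(u),\sigma_k(v))=(\sigma_l(v),\sigma_l(u))$ for some $k,l\in S_e$. Distinct edges $e,f$ \emph{collide} if $\sigma_k(e)=\sigma_l(f)$ for some $k\in S_e$ and $l\in S_f$. An edge is \emph{accidental} if it is flipped or collides with another edge. The numbers of torn and accidental edges are denoted by $X_\sigma$ and $Y_\sigma$.
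\end{definition}

Neither count decreases when edges are added to the graphs.

\begin{lemma}\label{lem:det}
$|U_\sigma|-|U|\ge X_\sigma-2Y_\sigma$.
\end{lemma}

\begin{proof}
The image sets $\{\sigma_k(e):k\in S_e\}$ of the $|U|-Y_\sigma$ non-accidental edges are nonempty and pairwise disjoint. At least $X_\sigma-Y_\sigma$ of these edges are torn. Since they are not flipped, each of them has at least two images.
\end{proof}

\begin{lemma}\label{lem:mgf}
Suppose that $bs\le L$ and that $d_v\ge1$ for all but at most one node. If $y\ge1$ and $2Ly\pmax\le1$, then for every $\sigma$,
\[
\EE\, y^{Y_\sigma}\le\exp\Big(5e^Ly^2\pmax\, bs^2\sum_{k\le b}d(T_k)\Big).
\]
\end{lemma}

\begin{proof}
We use two kinds of \emph{clusters}. The first kind is a single pair $e$, and it occurs if $e$ is flipped. The second kind is a star, consisting of a central pair $e$ and a nonempty set of other pairs. It occurs if $e$ collides with each of the others. Let $|K|$ denote the number of pairs in a cluster $K$.

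An inclusion-minimal set of collisions that covers all colliding edges forms disjoint stars. Hence the accidental edges can be partitioned into occurring clusters. Disjoint clusters occur independently. Summing over all families $\mathcal F$ of disjoint clusters, including the empty family, gives
\begin{equation}\label{eq:cluster}
\EE\, y^{Y_\sigma}\le\sum_{\mathcal F}\prod_{K\in\mathcal F}y^{|K|}\PP(K\text{ occurs})\le\exp\Big(\sum_Ky^{|K|}\PP(K\text{ occurs})\Big).
\end{equation}

A pair flipped by the indices $k,l$ is a $2$-cycle of $\sigma_l^{-1}\sigma_k$, and there are at most $(|T_k|+|T_l|)/2$ such cycles. Since $|T_k|\ne1$, the degree assumption gives $|T_k|\le2d(T_k)$. Single pairs therefore contribute at most
\[
y\pmax s^2\sum_{k<l}\big(d(T_k)+d(T_l)\big)\le y\pmax\,bs^2\sum_kd(T_k)
\]
to the last sum in~\eqref{eq:cluster}.

For stars with center $e$, condition on $S_e$. The other pairs $f$ then collide with $e$ independently, with probabilities $q_f$, say. Let $n_k(e)=|\{l:\sigma_l(e)\ne\sigma_k(e)\}|$. For given $k,l$, exactly one pair $f$ satisfies $\sigma_l(f)=\sigma_k(e)$, and it differs from $e$ only if $\sigma_l(e)\ne\sigma_k(e)$. Thus
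\[
Q:=\sum_{f\ne e}q_f\le\pmax s\sum_{k\in S_e}n_k(e),\qquad yQ\le y\pmax L|S_e|\le|S_e|/2 .
\]
The conditional contribution of these stars is
\[
y\Big(\prod_{f\ne e}(1+yq_f)-1\Big)\le y^2Qe^{yQ}\le y^2Q\,2^{|S_e|}.
\]
Moreover, $\EE[\one\{k\in S_e\}2^{|S_e|}]=2p_es(1+s)^{b-1}\le2e^Lp_es$. A pair with $\sigma_k(e)\ne\sigma_l(e)$ must meet $T_k\cup T_l$. So all stars together contribute at most
\[
2e^Ly^2\pmax s^2\sum_{k,l}\big(d(T_k)+d(T_l)\big)=4e^Ly^2\pmax\,bs^2\sum_kd(T_k).
\]
Adding the two contributions proves the lemma.
\end{proof}

\subsection{On the threshold function}

We will use the elementary inequalities
\begin{equation}\label{eq:elem}
1-x^a\ge a(1-x)\quad(0\le x\le1,\ 0<a\le1),\qquad \frac{js}{1+js}\le1-(1-s)^j\le js\quad(j\ge1).
\end{equation}
If $(1-s)^{j-2}\le\eta<1$, then also
\begin{equation}\label{eq:kappa}
1-\kappa_j=(1-s)\big(1+s(1-s)^{j-2}\big)\le(1-s)e^{\eta s}\le(1-s)^{1-\eta}.
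\end{equation}
For $\rho\in(0,1]$, define $\psi_\rho$ by~\eqref{eq:psi} with $\rho$ in place of $\kappa$. It is nonincreasing in $d$, and
\begin{align}
e^{-\rho d}\le\psi_\rho(d)&\le\min\{1,\sqrt m\,e^{-\rho d}\},\label{eq:psia}\\
\psi_\rho(ad)&\le\psi_\rho(d)^a&&\text{if }a\ge1,\label{eq:psib}\\
\psi_\rho(d)&\ge\min\{1,\sqrt m\,e^{-2\rho d}\}&&\text{if }\rho\le1/2.\label{eq:psic}
\end{align}
The lower bound in~\eqref{eq:psia} follows from $1-(1-\rho)^t\le\rho$, and the upper bound from $t\to0$ and $t=1$. Inequality~\eqref{eq:psib} follows from $m^{t/2}\le m^{at/2}$. Inequality~\eqref{eq:psic} follows from $1-(1-\rho)^t\le-t\log(1-\rho)\le2t\rho$.

\section{Proofs for Main Results}

Section~\ref{sec:analysis} reduces Theorem~\ref{thm:main} to two lemmas, and Section~\ref{sec:together} deduces the theorem from them. The lemmas are proved in Section~\ref{sec:lemmas}. Theorems~\ref{thm:fixed} and~\ref{thm:converse} are proved in Sections~\ref{sec:fixed} and~\ref{sec:neg}.

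\subsection{Analyzing Algorithm 1}\label{sec:analysis}

A candidate $(\pi_k)$, with $\pi_1=\id$, corresponds to the tuple $\sigma_k=\pi_k^{-1}\pi_k^*$. It is wrong exactly when the $\sigma_k$ are not all equal. By Lemma~\ref{lem:det}, the truth is strictly better than the candidate if $X_\sigma>2Y_\sigma$. We compare both counts with the weight
\[
w(\sigma)=\sum_{k}\lambda(T_k)=\sum_v|A_v|\lambda_v,\qquad\text{where }A_v=\{k:\sigma_k(v)\ne v\}.
\]

Torn edges are counted through cuts. For $A\subseteq[b]$, let $c_v(A)$ be the number of edges $e$ at $v$ for which $S_e$ meets both $A$ and $[b]\setminus A$. This is a sum of independent Bernoulli variables. If $\emptyset\ne A\subsetneq[b]$, then
\begin{equation}\label{eq:cutmean}
\EE\, c_v(A)=d_v\big(1-(1-s)^{|A|}\big)\big(1-(1-s)^{b-|A|}\big)\ge\kappa_bd_v,
\end{equation}
because the product is concave in $|A|$ and symmetric about $b/2$. The \emph{blocks} of $v$ are the level sets of $k\mapsto\sigma_k(v)$. If $B_v$ is a union of blocks of $v$, then every edge counted by $c_v(B_v)$ is torn. Hence, for any choice of such unions,
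\begin{equation}\label{eq:cuts}
2X_\sigma\ge\sum_vc_v(B_v).
\end{equation}

Until the end of Section~\ref{sec:lemmas}, assume~\eqref{eq:suff} and let $b$ be $(\eps,L)$-admissible. By~\eqref{eq:kappa}, the bound $\kappa\le s$, and~\eqref{eq:elem},
\begin{equation}\label{eq:batch}
1-\kappa_b\le(1-\kappa)^{1-\eps/4},\qquad(1-\eps/4)\kappa\le\kappa_b\le\kappa,\qquad\kappa/2\le bs^2\le4L\kappa .
\end{equation}
Let $\xi=\sum_ve^{-2\lambda_v}$. By~\eqref{eq:psia} and~\eqref{eq:psic},
\begin{equation}\label{eq:sums}
\sum_ve^{-(1-\eps)\lambda_v}\to0,\qquad m\xi^2\,\one\{s\le1/2\}\to0,\qquad b\xi^2\to0 .
\end{equation}
The third limit follows from the first two, since $b\le2L$ when $s>1/2$. In particular, $\min_vd_v\ge\min_v\lambda_v\to\infty$.

\subsubsection{On step 1}

Composing all $\sigma_k$ on the left with one permutation does not change $|U_\sigma|$. Call $\sigma$ \emph{centered} if there are no distinct nodes $u,v$ such that $\sigma_k(v)=u$ for more than $b/2$ indices $k$. Every tuple can be centered by such a composition. Indeed, let $\phi(v)$ be the image that $v$ has under more than half of the $\sigma_k$, when there is one. Any two majorities share an index, so $\phi$ is injective. Extend it to a permutation and replace each $\sigma_k$ by $\phi^{-1}\sigma_k$. A wrong candidate yields a centered tuple different from $(\id,\dots,\id)$.

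\begin{lemma}\label{lem:torn}
There is $c=c(\eps,L)>0$ such that whp $X_\sigma\ge c\,w(\sigma)$ for all centered $\sigma$.
\end{lemma}

\subsubsection{On step 2}

For $k\in[m]$, let $D_{k,v}$ be the degree of $v$ in the graph
\[
F_k=G_k'\cap\bigcup_{l\le b,\ l\ne k}G_l' .
\]
When $m$ is large, some of these degrees may be zero. However, a permutation other than the identity moves at least two nodes, so the following statement is enough. It is also used to prove Lemma~\ref{lem:torn}.

\begin{lemma}\label{lem:pairs}
There is $\delta=\delta(\eps)>0$ such that whp $\sum_{v\in T}D_{k,v}\ge\delta\lambda(T)$ for all $k\in[m]$ and all $T\subseteq[n]$ with $|T|\ge2$.
\end{lemma}

\subsection{Combining the estimates: Proof of Theorem~\ref{thm:main}}\label{sec:together}

Decrease $c$ if necessary so that $c\le\delta/2$, and set
\[
y=e^{6/c},\qquad p_0=\big(60Le^{3L}y^2\big)^{-1}.
\]
We apply Lemma~\ref{lem:mgf} to $b'$ graphs with subsampling probability $s'$, where $(b',s')$ is $(b,s)$, or $(b+1,s)$, or $(b+1,1)$. The last choice is used only when $s>1/2$, in which case $b\le2L$ and $\kappa\ge s^2>1/4$. In all three cases $b's'\le3L$ and $b's'^2\le12L\kappa$. The lemma gives $\EE\, y^{Y_\sigma}\le e^{w(\sigma)}$, and Markov's inequality gives
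\begin{equation}\label{eq:tail}
\PP\big(2Y_\sigma\ge c\,w(\sigma)\big)\le e^{-2w(\sigma)}.
\end{equation}
Write $T(\tau)$ for the set of nodes moved by a permutation $\tau$. For large $n$,
\begin{equation}\label{eq:perm}
\sum_{\tau\ne\id}e^{-2\lambda(T(\tau))}\le\sum_{t\ge2}t!\sum_{|T|=t}e^{-2\lambda(T)}\le\sum_{t\ge2}\xi^t\le2\xi^2 .
\end{equation}

\emph{Step 1 succeeds.} By~\eqref{eq:tail} and~\eqref{eq:perm}, the probability that $2Y_\sigma\ge c\,w(\sigma)$ for some $\sigma\ne(\id,\dots,\id)$ is at most $(1+2\xi^2)^b-1$. This is $o(1)$ by~\eqref{eq:sums}. Together with Lemmas~\ref{lem:det} and~\ref{lem:torn}, this shows that whp $|U_\sigma|>|U|$ for all centered $\sigma\ne(\id,\dots,\id)$. The truth is then the unique minimizer in step 1, and $R=U$.

\emph{Step 2 succeeds.} For $k>b$ and $\tau\ne\id$, apply the tuple $(\id,\dots,\id,\tau)$ to the graphs $G_1',\dots,G_b',G_k'$. Its weight is $\lambda(T(\tau))$. Its torn edges are the edges of $F_k$ that meet $T(\tau)$. By Lemma~\ref{lem:pairs}, whp there are at least $c\lambda(T(\tau))$ of them for all $k$ and $\tau$. Let $Y_{k,\tau}$ be the number of accidental edges. By Lemma~\ref{lem:det}, it remains to show that whp $2Y_{k,\tau}<c\lambda(T(\tau))$ for all $k>b$ and $\tau\ne\id$.

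If $s\le1/2$, then~\eqref{eq:tail} and~\eqref{eq:perm} bound the failure probability by $2m\xi^2=o(1)$. If $s>1/2$, bound $Y_{k,\tau}$ by the number of accidental edges obtained when all $b+1$ graphs are replaced by $G$. That number does not depend on $k$, and it satisfies~\eqref{eq:tail} by the case $s'=1$. The failure probability is then at most $2\xi^2=o(1)$. \qed

\begin{remark}[Unknown $s$]\label{rem:adapt}
Let $K=3+\log(4/\eps)$ and $h=\min\{m,1/s\}$, and assume the hypotheses of Theorem~\ref{thm:main} with $L=12K$. Let $M$ be the smallest union size over all alignments of all $m$ graphs. Since step 1 succeeds with batch size $b^*$, whp
\[
\Big|\bigcup_{k\le b^*}G_k'\Big|\le M\le\Big|\bigcup_{k\le m}G_k'\Big|.
\]
These two bounds and $|G_1|$ are sums of independent Bernoulli variables with diverging means. By~\eqref{eq:elem}, whp $h/3\le M/|G_1|\le2h$. Round $3KM/|G_1|$ up to a power of two, and let $\widehat b$ be the minimum of this power and $m$. Whp the power lies in $[Kh,12Kh]$, so $\widehat b$ is one of at most four deterministic admissible values. A union bound over these values shows that Algorithm~1 with batch size $\widehat b$ achieves exact recovery. This estimator uses only $\eps$ and the observed graphs.
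\end{remark}

\subsection{Proofs of Lemmas~\ref{lem:torn} and~\ref{lem:pairs}}\label{sec:lemmas}

Set $\theta=\eps^2/32$ and $\delta=\theta/(1+\log(1/\theta))$. If $W$ is a sum of independent Bernoulli variables, then $\EE\, z^W\le e^{-(1-z)\EE W}$ for $z>0$. Taking $z=\theta$ shows that if $\EE W\ge(1-\eps/4)\lambda$, then
\begin{equation}\label{eq:chernoff}
\PP(W\le\delta\lambda)\le\theta^{-\delta\lambda}e^{-(1-\theta)(1-\eps/4)\lambda}\le e^{-(1-\eps)\lambda}.
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:pairs}}

It suffices to treat $|T|=2$, since the general case follows by summing over the pairs in $T$. If $s=1$, then $D_{k,v}=N_v$ for all $k$, and the claim follows from~\eqref{eq:chernoff} and~\eqref{eq:sums}. So assume that $s<1$. Put $q=1-\kappa\in(0,1)$ and $a=1-\eps/4-\theta$.

Given $G$, the graph $F_k$ contains each edge of $G$ independently with probability at least $\kappa_b$. Let $z=\theta q$. From $q\le1-\kappa_b$, $e^\kappa\le1/q$ and~\eqref{eq:batch},
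\[
1-\kappa_b+\kappa_bz\le(1-\kappa_b)(1+\theta\kappa)\le q^a,\qquad z^{-\delta\lambda_v}\le q^{-\delta(1+\log(1/\theta))d_v}=q^{-\theta d_v}.
\]
At least $N_u+N_v-1$ edges of $G$ meet $\{u,v\}$, and $\theta d_v\ge1$ for large $n$. Markov's inequality therefore gives
\[
\PP\big(D_{k,u}+D_{k,v}<\delta(\lambda_u+\lambda_v)\mid G\big)\le q^{a(N_u+N_v-1)-\theta(d_u+d_v)}\le Z_uZ_v,
\]
where $Z_v=q^{aN_v-2\theta d_v}$. By a union bound over $k,u,v$, the conditional probability that the lemma fails is at most
\[
\min\Big\{1,\ m\Big(\sum_vZ_v\Big)^2\Big\}\le\sum_v\min\{1,\sqrt m\,Z_v\}.
\]
In view of~\eqref{eq:suff}, it remains to prove that $\EE\min\{1,\sqrt m\,Z_v\}\le\psi((1-\eps)d_v)$.

Fix $t\in(0,1]$ and let $x=q^t$. Choose $t'\in(0,t)$ such that $x':=q^{t'}=x+\frac\eps4(1-x)$. Then
\[
\log(1/x')\le\frac{1-x'}{x'}\le\frac4\eps(1-x),\qquad1-(x')^a\ge a(1-\eps/4)(1-x).
\]
Consequently,
\begin{align*}
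\EE\min\{1,\sqrt m\,Z_v\}\le m^{t'/2}\,\EE\, Z_v^{t'}
&\le m^{t/2}\exp\Big(2\theta d_v\log(1/x')-d_v\big(1-(x')^a\big)\Big)\\
&\le m^{t/2}\exp\Big(-d_v(1-x)\big[a(1-\eps/4)-8\theta/\eps\big]\Big).
\end{align*}
The expression in square brackets is at least $1-\eps$. Taking the infimum over $t$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:torn}}

Define the constants
\[
y_0=e^{10/\delta},\qquad\gamma=\frac1{4Ly_0^2},\qquad c_1=\frac{\gamma}{32L^2},\qquad b_0=\frac8{c_1}.
\]

\emph{Case 1: $b\le b_0$.} By~\eqref{eq:cutmean}, \eqref{eq:batch}, \eqref{eq:chernoff} and~\eqref{eq:sums}, whp $c_v(A)\ge\delta\lambda_v$ for all $v$ and all $\emptyset\ne A\subsetneq[b]$. If $\sigma$ is centered and $A_v\ne\emptyset$, then $v$ has at least two blocks. So~\eqref{eq:cuts} gives
\[
2X_\sigma\ge\delta\sum_{v:A_v\ne\emptyset}\lambda_v\ge\delta\,w(\sigma)/b_0 .
\]

\emph{Case 2: $b>b_0$.} We first show that whp the following hold for all nodes $v$:
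\begin{enumerate}
\item[(i)] $c_v(A)\ge c_1b\lambda_v$ whenever $\gamma b\le|A|\le b/2$;
\item[(ii)] $c_v(A)\ge\sum_{k\in A}D_{k,v}-\delta|A|\lambda_v/2$ whenever $|A|\le\gamma b$;
\item[(iii)] $D_{k,v}\le6\lambda_v$ for all $k\le b$.
\end{enumerate}

For (i), inequalities~\eqref{eq:cutmean}, \eqref{eq:elem} and~\eqref{eq:batch} give
\[
\EE\, c_v(A)\ge d_v\cdot\frac{\gamma bs}{2L}\cdot\frac{bs}{4L}\ge2c_1b\lambda_v .
\]
By the Chernoff bound, (i) fails with probability at most $2^b\sum_ve^{-c_1b\lambda_v/4}$. Once $\min_v\lambda_v\ge8/c_1$, this is at most $\sum_ve^{-c_1b\lambda_v/8}\le\sum_ve^{-\lambda_v}=o(1)$.

For (ii), let $J_e=|S_e\cap A|$ and $I=\sum_{e\ni v}J_e\one\{J_e\ge2\}$. An edge $e$ at $v$ contributes $J_e\one\{|S_e|\ge2\}$ to $\sum_{k\in A}D_{k,v}$. If $J_e=1$ and $|S_e|\ge2$, then $e$ is counted by $c_v(A)$. Thus $\sum_{k\in A}D_{k,v}\le c_v(A)+I$. Since $|A|sy_0\le\gamma Ly_0\le1$,
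\[
\EE\, y_0^I\le\prod_{e\ni v}\Big(1+p_e\sum_{j\ge2}\binom{|A|}j(sy_0)^j\Big)\le\exp\big(d_v|A|^2s^2y_0^2\big)\le e^{|A|\lambda_v}.
\]
The last step uses $|A|s^2\le\gamma bs^2\le4L\gamma\kappa$. Hence $\PP(I>\delta|A|\lambda_v/2)\le e^{-4|A|\lambda_v}$. For large $n$, the sum of these bounds over $v$ and nonempty $A$ is at most $\sum_v\sum_{j\ge1}(be^{-4\lambda_v})^j\le2b\xi^2=o(1)$.

For (iii), note that $\EE D_{k,v}\le\lambda_v$, so $\PP(D_{k,v}>6\lambda_v)\le e^{(e-1)\lambda_v-6\lambda_v}\le e^{-4\lambda_v}$. The sum over $k\le b$ and $v$ is at most $b\xi^2=o(1)$.

Now assume (i)--(iii) and the conclusion of Lemma~\ref{lem:pairs}, and let $\sigma$ be centered. Call $v$ \emph{heavy} if $|A_v|>\gamma b$, and \emph{light} otherwise. Put $w=w(\sigma)$ and $w_1=\sum_{v\text{ heavy}}|A_v|\lambda_v$.

Each heavy node has a union of blocks whose size lies in $[\gamma b,b/2]$. If $|A_v|\le b/2$, take $A_v$. Otherwise all blocks of $v$ have size at most $b/2$, because $\sigma$ is centered. If one of them has size at least $b/3$, take it. If not, add blocks until the total size first reaches $b/3$, and take the smaller of this union and its complement. Therefore~\eqref{eq:cuts} and (i) give
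\[
2X_\sigma\ge c_1w_1 .
\]
Next apply~\eqref{eq:cuts} with $B_v=A_v$ at light nodes and $B_v=\emptyset$ at heavy nodes. By (ii), (iii), and Lemma~\ref{lem:pairs} applied to each nonempty $T_k$,
\[
2X_\sigma\ge\sum_{v\text{ light}}\sum_{k\in A_v}D_{k,v}-\frac{\delta w}2\ge\sum_{k\le b}\sum_{v\in T_k}D_{k,v}-6w_1-\frac{\delta w}2\ge\frac{\delta w}2-6w_1 .
\]
The last two displays imply $2(1+6/c_1)X_\sigma\ge\delta w/2$. In both cases the constant obtained depends only on $\eps$ and $L$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

Here $b=m$. We normalize tuples by $\sigma_1=\id$ and do not center them. Let $v^*$ minimize $d_v$, and put $z=1/\log n$ and $x_v=e^{-(1-2z)\lambda_v}$. Considering $\lambda_v\le2\log n$ and $\lambda_v>2\log n$ separately shows that $x_v\le e^4(e^{-\lambda_v}+n^{-2})$. Hence $\Sigma:=\sum_{v\ne v^*}x_v=o(1)$.

Let $c_v^*$ be the minimum of $c_v(A)$ over $\emptyset\ne A\subsetneq[m]$. By~\eqref{eq:cutmean}, $\EE\, z^{c_v^*}\le2^mx_v$. So the event $\mathcal G=\{\sum_vz^{c_v^*}\le2\}$ holds whp.

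Fix $\sigma\ne(\id,\dots,\id)$, and let $T=\bigcup_kT_k$ and $t=|T|\ge2$. For $v\in T$, the set $A_v$ is a nonempty proper subset of $[m]$. On $\mathcal G$, inequality~\eqref{eq:cuts} and the inequality of arithmetic and geometric means give
\[
z^{2X_\sigma}\le\prod_{v\in T}z^{c_v^*}\le(2/t)^t .
\]
Let $K=m+\lceil2/a\rceil$ and $y=z^{-2(2K+1)}$. If $\mathcal G$ holds and $X_\sigma\le2Y_\sigma$, then
\[
1\le(2/t)^{Kt}z^{-2KX_\sigma}\le(2/t)^{Kt}z^{X_\sigma}y^{Y_\sigma}.
\]
Harris's inequality~\cite{H60} states that a decreasing and an increasing function of independent Bernoulli variables have nonpositive covariance. Applying it to the variables that generate $G$ and the subsampling gives
\[
\PP(\mathcal G,\ X_\sigma\le2Y_\sigma)\le(2/t)^{Kt}\,\EE\, z^{X_\sigma}\,\EE\, y^{Y_\sigma}.
\]
Since $y$ is polylogarithmic in $n$ and $s^2\le\kappa$, Lemma~\ref{lem:mgf} with $L=m$ gives $\EE\, y^{Y_\sigma}\le e^{z\lambda(T)}$ for large $n$. Edges are torn independently, and a pair $e$ meeting $T$ is torn with probability at least $\kappa p_e$, as in~\eqref{eq:cutmean}. Thus $\EE\, z^{X_\sigma}\le e^{-(1-z)\EE X_\sigma}$, where
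\[
\EE X_\sigma\ge\lambda(T)-\kappa\sum_{e\subseteq T}p_e\ge\lambda(T)-\min\{\pmax t^2,\ \lambda(T)/2\}.
\]
It follows that $\EE\, z^{X_\sigma}\,\EE\, y^{Y_\sigma}$ is at most $e^t\prod_{v\in T}x_v$ if $t\le n^a$, and at most $1$ for every $t$.

At most $t^{mt}$ tuples have a given set $T$, and $t^{mt}(2/t)^{Kt}\le2^{Kt}t^{-2t/a}$. Also $\sum_{|T|=t}\prod_{v\in T}x_v\le\Sigma^t+\Sigma^{t-1}$. By Lemma~\ref{lem:det}, the error probability is at most
\[
\PP(\mathcal G^c)+\sum_{t\ge2}(2^Ke)^t\big(\Sigma^t+\Sigma^{t-1}\big)+\sum_{t>n^a}n^t\,2^{Kt}n^{-2t},
\]
which is $o(1)$. \qed

\subsection{On Necessary Conditions: Proof of Theorem~\ref{thm:converse}}\label{sec:neg}

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:many}
Fix $\eps\in(0,1)$ and suppose that $\pmax=o(1)$. Let either $H_k=G_k'$ and $\rho=s$, or $H_k=G_k'\cap\bigcup_{l\in[m]\setminus\{k\}}G_l'$ and $\rho=\kappa$. Suppose that $d_v\le d$ for all $v$ in a set $C$, and that $|C|\,\psi_\rho((1+\eps)d)\to\infty$. Then the number of choices of $k\in\{2,\dots,m\}$ and of a pair $\{u,v\}\subseteq C$ of isolated nodes of $H_k$ tends to infinity in probability.
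\end{lemma}

Each choice gives a different wrong candidate, obtained by composing $\pi_k^*$ with the transposition $\tau=(u\,v)$. We will show that these candidates have likelihood at least that of the truth. The prior is uniform, so the posterior probability $\Pi(\pi^*)$ of the truth then tends to zero in probability. This proves impossibility, because for every estimator $\widehat\pi$ and every $\eta>0$,
\[
\PP(\widehat\pi=\pi^*)\le\PP(\Pi(\pi^*)>\eta)+\EE\big[\Pi(\widehat\pi)\one\{\Pi(\widehat\pi)\le\eta\}\big]\le o(1)+\eta .
\]

Order the nodes so that $d_1\le\dots\le d_n$. Let $M$ be the maximum of $i\,\psi((1+\eps/2)d_i)$ over $i$, attained at $i=r$. With $a=(1+\eps)/(1+\eps/2)>1$, inequality~\eqref{eq:psib} bounds the sum in~\eqref{eq:nec} by $M^a\sum_{i\ge1}i^{-a}$. Therefore
\begin{equation}\label{eq:r}
r\,\psi\big((1+\eps/2)d_r\big)\to\infty .
\end{equation}

\emph{Part (a).} Since $ms\to\infty$, we have $(1-s)^{m-2}\to0$. By~\eqref{eq:kappa} and~\eqref{eq:elem}, $1-(1-\kappa)^t\ge(1-o(1))(1-(1-s)^t)$ uniformly in $t$. So~\eqref{eq:r} implies $r\,\psi_s((1+\eps/4)d_r)\to\infty$. Apply Lemma~\ref{lem:many} with $H_k=G_k'$ and $C=[r]$. Exchanging two isolated nodes leaves $G_k'$, and hence the likelihood, unchanged.

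\emph{Part (b).} We prove a more general claim. Suppose that $\bfP$ is invariant under all permutations of a set $C$, that the nodes of $C$ have expected degree $d$, and that $|C|\,\psi((1+\eps/2)d)\to\infty$. Then recovery is impossible for $\bfP$. By~\eqref{eq:nec}, some community satisfies these assumptions.

Apply Lemma~\ref{lem:many} with $\rho=\kappa$. If $s=1$, then $H_k=G_k'$ and we conclude as in (a). If $s<1$, then the likelihood of a candidate $(\pi_k)$ is
\[
\prod_e\big(1-p_e+p_e(1-s)^m\big)\cdot\Big(\frac s{1-s}\Big)^{\sum_k|G_k|}\prod_{e\in\bigcup_k\pi_k^{-1}(G_k)}\vartheta_e,
\quad\text{where }\vartheta_e=\frac{p_e(1-s)^m}{1-p_e+p_e(1-s)^m}\le1 .
\]
Only the last product depends on the candidate. Let $u,v\in C$ be isolated in $H_k$, and let $E$ be the set of edges of $G_k'$ meeting $\{u,v\}$. These edges lie in no other graph, so the transposition changes the true union $W=\bigcup_{l\le m}G_l'$ into $(W\setminus E)\cup\tau(E)$. Since $\vartheta_{\tau(e)}=\vartheta_e\le1$ for all $e$, the product does not decrease. This proves the claim.

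\emph{Part (c).} Let $C=[r]$, and let $\bfP_0$ be the average of the relabelings of $\bfP$ by all permutations of $C$. Row sums outside $C$ are unchanged, and the rows in $C$ have a common sum of at most $d_r$. Form $\bfP_1$ from $\bfP_0$ by raising every off-diagonal entry with an index in $C$ to $\pmax$. Its rows in $C$ have sum $(n-1)\pmax\ge d_r$. Hence some convex combination $\bfP'$ of $\bfP_0$ and $\bfP_1$ has row sums exactly $d_r$ on $C$. This matrix has entries at most $\pmax$, satisfies $d_v'\ge d_v$ for all $v$, and is invariant under permutations of $C$. By~\eqref{eq:r}, the claim in (b) applies to it. \qed

\section{Discussion}

Corollary~\ref{cor:ER} shows how the number of graphs enters the threshold. If $m=n^{o(1)}$ or $s\to0$, then $t=1$ is asymptotically optimal, and
\[
d^*\sim\frac{\log n+\frac12\log m}{s\big(1-(1-s)^{m-1}\big)}.
\]
This is the degree at which the expected number of pairs of nodes unsupported in the same graph is of order one. That first moment prediction is not always correct. If $s<1$ is fixed and $\log m/\log n\to\infty$, then letting $t\to0$ slowly gives
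\[
d^*\sim\frac{\log m}{2\log(1/(1-s))},
\]
which is smaller by a constant factor. The first moment is then dominated by parent degrees so low that whp no node has them.

Joint alignment can succeed far below the range of pairwise matching. Take ER graphs with $m=\lceil\log^2n\rceil$, $s=1/m$ and $np=2m\log n$. Then $\kappa np\sim2(1-1/e)\log n$, so Corollary~\ref{cor:ER} gives exact recovery. On the other hand, Wu, Xu and Yu~\cite{WXY22} show that if $p=n^{-\Omega(1)}$, $np=\omega(\log^2n)$ and $nps^2\le1-\Omega(1)$, then any estimator based on two graphs matches only a vanishing fraction of the nodes whp. These conditions hold in the example, where $nps^2\to0$.

\section{Conclusion}

We gave a condition on the expected degrees under which any number of correlated inhomogeneous graphs with small, unknown edge probabilities can be aligned exactly. For $\pmax=o(1)$ it is minimax optimal, up to a factor $1\pm\eps$ and a bounded number of exceptional nodes. Three matters are not settled by our results.

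\begin{itemize}
\item \textbf{Dense parent graphs.} At constant density the leading constant changes already for two ER graphs~\cite{WXY22}. Our estimates do not identify this correction for growing $m$.
\item \textbf{The critical window.} Theorem~\ref{thm:fixed} removes the factor $1-\eps$ only for fixed $m$. For growing $m$ this would require a finer version of Lemma~\ref{lem:torn}.
\item \textbf{Computation.} Algorithm~1 searches over tuples of permutations, and we make no claim about what can be achieved in polynomial time.
\end{itemize}

\appendix

\section{On Pairs of Isolated Nodes: Proof of Lemma~\ref{lem:many}}\label{app}

We begin with two standard estimates.

\begin{lemma}\label{lem:count}
In an inhomogeneous random graph with $\pmax=o(1)$, let $Z$ count the nodes of a set $C$ that have degree at most $j$. If $\EE Z\to\infty$, then whp $Z\ge\EE Z/2$.
\end{lemma}

\begin{proof}
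Let $N_u',N_v'$ be the degrees of $u\ne v$ when the pair $\{u,v\}$ is ignored. They are independent, and $\PP(N_u\le j)\ge(1-\pmax)\PP(N_u'\le j)$. Hence $\EE Z^2\le\EE Z+(1-\pmax)^{-2}(\EE Z)^2$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:poisson}
For every $\eps>0$ there is $c_\eps>0$ such that, for all $\mu>0$ and $x\in(0,1]$,
\[
\PP(\Pois(\mu)\le x\mu)\ge c_\eps e^{-(1+\eps/2)I},\qquad\text{where }I=\mu(1-x+x\log x).
\]
\end{lemma}

\begin{proof}
Let $\nu=x\mu$. A $\Pois(\nu)$ variable lies in $[\nu-2\sqrt\nu,\nu]$ with probability at least an absolute constant $c_0>0$. For large $\nu$ this follows from the central limit theorem, and for bounded $\nu$ from the mass at $\lfloor\nu\rfloor$. For each integer $i\ge0$ in this interval,
\[
\frac{\PP(\Pois(\mu)=i)}{\PP(\Pois(\nu)=i)}=e^{-\mu(1-x)}x^{-i}\ge\exp\big(-I-2\sqrt\nu\log(1/x)\big).
\]
The inequality $u^2\le2(e^u-1-u)$ at $u=\log(1/x)$ gives $\nu\log^2(1/x)\le2I$. Finally, $2\sqrt{2I}\le\eps I/2+4/\eps$, so we may take $c_\eps=c_0e^{-4/\eps}$.
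\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Given $G$, each $H_k$ contains the edges of $G$ independently with probability $\rho$. Put $q=1-\rho$. It suffices to prove the claim along a further subsequence of any given subsequence, so we may assume that one of the following cases holds for all $n$.

\emph{Case 1: $d=0$, or $m$ is bounded, or $\log m\le\eps\rho d$, or $m\to\infty$ and $q<m^{-1/5}$.} In each situation,
\[
\psi_\rho((1+\eps)d)=O\big(e^{-(1+\eps/2)\rho d}\big).
\]
In the first three this follows from~\eqref{eq:psia}. In the fourth, take $t=5\log(4/\eps)/\log m$, for which $m^{t/2}=(4/\eps)^{5/2}$ and $q^t\le\eps/4$. Each node of $C$ is isolated in $H_m$ with probability at least $e^{-\rho d/(1-\pmax)}$. So the expected number of such nodes diverges, and Lemma~\ref{lem:count} applied to $H_m$ with $j=0$ proves the claim.

\emph{Case 2: $d>0$, $m\to\infty$, $\rho d<\eps^{-1}\log m$ and $q\ge m^{-1/5}$.} We first find many nodes of low degree in $G$. Let $\mu=d/(1-\pmax)$, so that $N_v$ is stochastically dominated by $\Pois(\mu)$ for $v\in C$. Define $h$ by $q^{-h}=\sqrt m$, and let $x$ be the point of $[q,1]$ nearest to $h/\mu$. Put $j=\lfloor x\mu\rfloor$, and let $I$ be as in Lemma~\ref{lem:poisson}. Taking $q^t=x$ in the definition of $\psi_\rho$, or letting $t\to0$ if $x=1$, gives
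\[
\psi_\rho(\mu)\le x^{-h}e^{-\mu(1-x)}=e^{-I}x^{x\mu-h}=e^{-I}\min\{1,q^{x\mu-h}\}\le e^{-I}\min\{1,\sqrt m\,q^j\}.
\]
The second equality is checked separately for $h/\mu<q$, $h/\mu\in[q,1]$ and $h/\mu>1$. By Lemma~\ref{lem:poisson} and~\eqref{eq:psib}, for $v\in C$ and large $n$,
\[
\PP(N_v\le j)\min\{1,\sqrt m\,q^j\}\ge c_\eps\psi_\rho(\mu)^{1+\eps/2}\ge c_\eps\psi_\rho\big((1+\eps)d\big).
\]
Let $C'=\{v\in C:N_v\le j\}$ and $r=|C'|$. By Lemma~\ref{lem:count}, both $r$ and $\Lambda:=r\sqrt m\,q^j$ tend to infinity in probability.

Now condition on $G$. For $\alpha=(k,\{u,v\})$ with $2\le k\le m$ and $\{u,v\}\subseteq C'$, let $E_\alpha$ be the set of edges of $G$ meeting $\{u,v\}$. Then $|E_\alpha|\le2j$. Define
\[
W_\alpha=q^{-|E_\alpha|}\,\one\{E_\alpha\cap H_k=\emptyset\},
\]
which has mean one. Let $\overline W$ be the average of the $W_\alpha$. To bound its second moment, consider $\alpha$ and $\alpha'$ with graph indices $k$ and $l$.

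Suppose that $k\ne l$. Each edge of $E_\alpha\cap E_{\alpha'}$ contributes the factor $\PP(e\notin H_k\cup H_l)/q^2$ to $\EE\, W_\alpha W_{\alpha'}$, and all other edges contribute the factor one. If $H_k=G_k'$, the former factor is also one. Otherwise $\PP(e\in H_k\cap H_l)=s^2$, and it equals
\[
1+\frac{s^2-\kappa^2}{(1-\kappa)^2}\le1+2s^2(1-s)^{m-3}\le1+\frac{2\kappa}{m-2}.
\]
Here we used $s-\kappa=s(1-s)^{m-1}$, then $1-\kappa\ge1-s>0$, and then $\kappa/s\ge1-(1-s)^{m-2}\ge(m-2)s(1-s)^{m-3}$. Since $j\rho\le\mu\rho=O(\log m)$, in both settings
\[
\EE\, W_\alpha W_{\alpha'}\le e^{4j\rho/(m-2)}=1+o(1).
\]

Suppose that $k=l$. Then $\EE\, W_\alpha W_{\alpha'}=q^{-|E_\alpha\cap E_{\alpha'}|}$. If the two pairs share $i=0,1,2$ nodes, then $|E_\alpha\cap E_{\alpha'}|$ is at most $4$, $j+1$, $2j$ respectively. The fraction of all $(\alpha,\alpha')$ with $k=l$ and $i$ shared nodes is $O(1/(mr^i))$. Altogether,
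\[
\mathrm{Var}(\overline W\mid G)\le o(1)+O\Big(\frac{q^{-4}}m+\frac{q^{-j-1}}{mr}+\frac{q^{-2j}}{mr^2}\Big)
\le o(1)+O\big(m^{-1/5}+m^{-3/10}\Lambda^{-1}+\Lambda^{-2}\big).
\]
Thus whp $\overline W\ge1/2$. Each $W_\alpha$ is at most $q^{-2j}$, so whp at least $\frac12(m-1)\binom r2q^{2j}=\Omega(\Lambda^2)$ of them are nonzero. Each nonzero term is a choice of the kind counted in the lemma.
\end{proof}

\end{document}
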